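\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

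\begin{document}

\title{The query complexity of Gaussian sampling:\\ warm, cold and quantum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the number of gradient queries needed to sample from a $d$-dimensional Gaussian with condition number $\kappa$, to total variation error $\eps$, from an $M$-warm start. It is
\[
\Theta\left(\min\left\{d,\ T+\frac{\log d}{\log(e+\log(d)/T)}\right\}\right),
\qquad T=\sqrt{\kappa}\,\log\frac{\min\{d,\log_2 M\}}{\eps},
\]
where $M=\infty$ is a cold start. The upper bound comes from Hamiltonian Monte Carlo with long and random integration times. The lower bound holds for every algorithm, including quantum algorithms. Its proof rests on a polynomial method for real matrix-vector queries: if a double eigenvalue $\mu$ is deleted from the spectrum of a randomly rotated matrix, then the acceptance probability of a $q$-query algorithm is a polynomial in $\mu$ of degree $O(q)$.
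\end{abstract}

\section{Introduction and main result}

Gaussian distributions are the basic test case for algorithms that sample from a density $e^{-f(x)}$ using the gradient of $f$. Here $f(x)=\frac12x^\top Bx$ for an unknown matrix $I\preceq B\preceq\kappa I$, and a gradient query returns $Bx$. Apers, Gribling and Szil\'agyi \cite{AGS24} proved that Hamiltonian Monte Carlo (HMC) with long and random integration times solves this problem with $\tO(\sqrt\kappa d^{1/4}\log(1/\eps))$ queries. Their algorithm first produces a warm start and then mixes from it. They expect their bound to be tight for the leapfrog integrator, and they place it within a wider question: how much harder is sampling than optimization?

To answer this question for Gaussians one needs lower bounds against \emph{all} algorithms. Such bounds are known, in most parameter ranges, for classical algorithms with a cold start \cite{CDL24,ZS26a}. We know of no published counterpart for a warm start, which is the usual setting of mixing time theorems. In particular, a sufficiently good integrator might conceivably remove the dimension from the cost of an HMC step altogether. Nor do these bounds cover quantum algorithms, which have been proposed as a way to speed up logconcave sampling \cite{CLL22}.

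We settle all of these cases together. A distribution is \emph{$M$-warm} if its density with respect to the target is at most $M$.

\begin{theorem*}[informal version of Theorem~\ref{thm:main}]
Given one point from an $M$-warm distribution, the number of gradient queries that is necessary and sufficient to sample $\eps$-close in total variation distance to a $d$-dimensional Gaussian with condition number $\kappa$ is
\[
\Theta\left(\min\left\{d,\ T+\frac{\log d}{\log(e+\log(d)/T)}\right\}\right),
\qquad\text{where } T=\sqrt{\kappa}\,\log\frac{\min\{d,\log_2 M\}}{\eps}.
\]
This holds for both classical and quantum algorithms.
\end{theorem*}

The constants are absolute, and no relation between $d$, $\kappa$, $M$ and $\eps$ is assumed. The upper bound is elementary, and our main contribution is the lower bound. We point out three consequences.

First, quantum computers give no speedup in the number of gradient queries, in any parameter. From a cold start the complexity is $\Theta(\min\{d,\sqrt\kappa\log(d/\eps)\})$. Since Gaussians are logconcave, the lower bound also applies to quantum logconcave sampling. It shows that the $\sqrt\kappa$-dependency of the algorithms in \cite{CLL22} is optimal when $\kappa\le d^2$, with or without a warm start.

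Second, HMC with long and random integration times is an optimal algorithm once its dynamics are integrated by a truncated power series. The only exception is the range in which it is cheaper to read all of $B$.

Third, sampling is harder than optimization \emph{even from a warm start}. Conjugate gradient minimizes a quadratic function to relative error $\eps$ with $O(\sqrt\kappa\log(1/\eps))$ queries in any dimension. Sampling from a $2$-warm start matches this bound when $\kappa\ge\log^2d$. For constant $\kappa$ and $\eps$, however, it takes $\Theta(\log d/\log\log d)$ queries, against $\Theta(\log d)$ from a cold start. Hence no Markov chain for well-conditioned Gaussians can have both a constant spectral gap and a constant number of queries per step.

\subsection{Background and prior work}

Many lower bounds for sampling concern a specific algorithm. Examples are the bounds for the Metropolis-adjusted Langevin algorithm and for HMC with a fixed integration time \cite{LST21,WSC22}. Random integration times, as analyzed in \cite{BS17,AGS24}, avoid the latter bound.

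Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDL24} studied general classical algorithms with a cold start. They gave an upper bound of $O(\min\{d,\sqrt\kappa\log(d/\eps)\})$. For constant $\eps$ they proved lower bounds of $\Omega(\min\{d,\sqrt\kappa\})$ and, when $\kappa\le d^{1/5-\delta}$, of $\Omega(\sqrt\kappa\log d)$. They conjectured that the latter holds whenever $\sqrt\kappa\log d\le d$. Zhou and Suzuki \cite{ZS26a} recently proved the classical cold-start bound $\Omega(\min\{d,\sqrt\kappa\log(1+d/(\sqrt\kappa\eps))\})$, which is tight when $\kappa\le d^{2-\delta}$ or $\eps\le d^{-\delta}$. The case $M=\infty$ of our theorem covers the remaining range as well. From \cite{CDL24} we take the idea of separating two spectra with matching moments by the norm of a sample. The test function in Section~\ref{sec:accuracy} also appears in \cite{ZS26a}. Both of these works condition on the history of past queries, which is not possible for a quantum algorithm.

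For general well-conditioned logconcave distributions, the classical complexity is now known to be subpolynomial \cite{Ope26} and superpolylogarithmic \cite{ZS26b} in $d$. Childs, Li, Liu, Wang and Zhang \cite{CLL22} gave quantum samplers that use $\tO(\sqrt\kappa d)$ queries from a cold start and $\tO(\sqrt\kappa d^{1/4})$ from a warm start. Their lower bound concerns the accuracy of estimating normalizing constants.

Quantum lower bounds for real matrix-vector queries were obtained by Childs \cite{Chi26} and by Augustino et al.~\cite{ACF26}. They prove bounds nearly linear in $d$ for convex optimization, using that the acceptance probability has its Fourier support on matrices of low rank. We use the same fact. As noted in \cite{Chi26}, the polynomial method \cite{BBC01} has no evident analogue for continuous inputs. We supply one, and it is what lets us capture the dependency on $\kappa$.

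Finally, polynomial approximation of matrix functions is a standard way to integrate linear dynamics \cite{DK89}. The shape of our bound is familiar from optimal quantum Hamiltonian simulation \cite{LC17,GSLW19}, where the simulation error takes the place of $1/d$. The lower bounds for that problem use a different oracle and do not apply here.

\subsection{Organization and proof overview}

Section~\ref{sec:prelim} defines the problem and the query model, and Section~\ref{sec:upper} proves the upper bound. In Section~\ref{sec:poly} we develop the polynomial method. In a suitable generating function, each eigenvalue $\lambda$ of $B$ contributes a factor $\det(I-\lambda Z)^{-1/2}$, where $Z$ has size $O(q)$. \emph{Deleting} two copies of $\lambda$ therefore multiplies this function by a polynomial of degree $O(q)$. In Section~\ref{sec:T} we compare this polynomial with $1/\lambda$ and obtain the term $T$.

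Section~\ref{sec:dim} proves the remaining term. We show that the input and output of any algorithm are spread over the eigenspaces of $B$ according to polynomials of low degree. We also show that a fast algorithm cannot notice eigenvalues far outside $[1,\kappa]$. The squared correlation between input and output is then a polynomial that equals $1$ at $0$, is small on $[1,2]$, and stays bounded on an interval much longer than $[0,\kappa]$. This forces its degree to be large.

\section{Problem definition and preliminaries}\label{sec:prelim}

\subsection{Gaussian sampling}

For a positive definite matrix $B$ let $\pi_B=\cN(0,B^{-1})$. Throughout we take $d\ge1$, $\kappa\ge2$, $M\in[2,\infty]$ and $0<\eps\le\eps_0$, where $\eps_0$ is a sufficiently small absolute constant. We write $C,c>0$ for absolute constants, and set
\begin{equation}\label{eq:params}
D=\min\{d,\log_2M\},\qquad \ell=\log(D/\eps),\qquad T=\sqrt\kappa\,\ell .
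\end{equation}

\begin{definition}
A \emph{sampler} is an algorithm with input $x_0\in\R^d$ and output $x_1\in\R^d$ that has the following property. If $I\preceq B\preceq\kappa I$ and the law of $x_0$ is $M$-warm for $\pi_B$, then the law of $x_1$ is $\eps$-close to $\pi_B$ in total variation distance.
\end{definition}

The sampler knows $d,\kappa,M,\eps$, but not the law of $x_0$. For $M=\infty$ nothing is promised about $x_0$, which is a cold start. We count the worst-case number $q$ of queries $x\mapsto Bx$. Such a query also determines $f(x)$.

\begin{lemma}\label{lem:basic}
A sampler has $q\ge1$. Moreover, if $I\preceq B\preceq\kappa I$ and $x_0\sim\pi_B$, then for all Borel functions $\phi,\psi:\R^d\to[-1,1]$,
\[
\big|\Exp[\phi(x_0)\psi(x_1)]-\pi_B(\phi)\pi_B(\psi)\big|\le14\eps .
\]
\end{lemma}
\begin{proof}
Let $B'=\diag(2,1,\dots,1)$. Then $\pi_{B'}$ is $2$-warm for both $\pi_{B'}$ and $\pi_I$, and these are a constant distance apart. This proves $q\ge1$.

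The distribution proportional to $(3+\phi)\pi_B$ is $2$-warm, so $|\Exp[(3+\phi(x_0))(\psi(x_1)-\pi_B(\psi))]|\le8\eps$. Since $\pi_B$ is warm for itself, also $3|\Exp[\psi(x_1)]-\pi_B(\psi)|\le6\eps$. The triangle inequality gives the claim.
\end{proof}

\subsection{Classical and quantum algorithms}\label{sec:model}

A \emph{classical} algorithm makes exact queries at arbitrary points of $\R^d$. Its queries and its output are Borel functions of $x_0$, a random seed and the earlier answers.

A \emph{quantum} algorithm uses $x_0$ and a random seed to choose, measurably, a finite set $\cX\subset\R^d$ and a circuit on a finite-dimensional space. Each query in the circuit has the form
\[
\sum_{x\in\cX}|x\rangle\langle x|\otimes W(x,Bx),
\]
where $W$ is any Borel function with unitary values. All other gates are independent of $B$. The circuit ends with a measurement whose outcomes are labelled by output vectors. This covers binary and phase oracles for $f$ and $\nabla f$ at any finite precision, as well as their inverses and controlled versions. Expanding the amplitudes gives the only property that we need:
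\begin{equation}\label{eq:expand}
\P[\text{outcome}\mid x_0,\text{seed},B]=\sum_{X\in\cX^{2q}}F_X(BX),
\end{equation}
where $X$ is read as a $d\times2q$ matrix and the $F_X$ are bounded Borel functions.

Classical algorithms are limits of quantum algorithms. Indeed, fix $x_0$, the seed and a distribution for $B$. By Lusin's theorem, each decision rule agrees with a compactly supported continuous function outside an event of arbitrarily small probability. Round all queries and answers to a fine finite grid. By induction on the number of queries, we obtain finite-precision $q$-query algorithms whose outputs converge in probability to the original output.

An algorithm of either kind can be run on any positive definite $B$, even if the promise $I\preceq B\preceq\kappa I$ fails.

\subsection{Markov's inequality for polynomials}

We use the following consequence of the Markov brothers' inequality (see \cite{BE95}). If $p$ has degree at most $n$, then for all $k\ge1$ and $b>0$,
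\begin{equation}\label{eq:markov}
\max_{[0,b]}|p^{(k)}|\le\frac{(2n^2/b)^k}{k!}\max_{[0,b]}|p| .
\end{equation}

\section{Idealized and truncated HMC}\label{sec:upper}

If $\log_2M\ge d$, we replace $x_0$ by $0$. In all cases $x_0$ can then be coupled with $y_0\sim\pi_B$ so that
\begin{equation}\label{eq:coupling}
\Exp\|B^{1/2}(x_0-y_0)\|^2\le2D .
\end{equation}
For $x_0=0$ this is immediate. Otherwise it follows from Talagrand's inequality \cite{Tal96}: the squared $2$-Wasserstein distance to a standard Gaussian is at most twice the relative entropy, and here the relative entropy is at most $\log M$.

\subsection{Idealized HMC}

One step of idealized HMC draws $v\sim\cN(0,I_d)$ and $t\sim U[0,1]$, and moves from $x$ to $\cos(t\sqrt B)x+B^{-1/2}\sin(t\sqrt B)v$. After $K$ steps the position is
\begin{equation}\label{eq:hmc}
x^{(K)}=a(B)x_0+\sum_{k=1}^Kb_k(B)v_k,
\end{equation}
where
\[
a(\lambda)=\prod_{k=1}^K\cos(t_k\sqrt\lambda),\qquad
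b_k(\lambda)=\frac{\sin(t_k\sqrt\lambda)}{\sqrt\lambda}\prod_{j>k}\cos(t_j\sqrt\lambda).
\]
As in \cite{AGS24}, a telescoping sum gives $a^2+\lambda\sum_kb_k^2=1$.

\begin{proposition}[Idealized HMC]\label{prop:ideal}
For $K\ge3$, the law of $x^{(K)}$ is within total variation distance $C\sqrt{D(3/4)^K}$ of $\pi_B$.
\end{proposition}
\begin{proof}
Given $x_0$ and the times, $x^{(K)}$ is Gaussian with mean $a(B)x_0$ and covariance $(I-a(B)^2)B^{-1}$. The chain started from $y_0$ has law $\pi_B$. Comparing Gaussians with equal covariance, the distance is at most
\[
\Exp\big\|a(B)(I-a(B)^2)^{-1/2}B^{1/2}(x_0-y_0)\big\| .
\]
By \eqref{eq:coupling} and Jensen's inequality, it suffices to show that $\Exp[a^2/(1-a^2)]\le C(3/4)^K$ for each $\lambda=\omega^2\ge1$. We have
\[
\frac{a^2}{1-a^2}\le\frac{\prod_{k>3}\cos^2(\omega t_k)}{\max_{k\le3}\sin^2(\omega t_k)},
\]
with independent numerator and denominator. Now $\Exp\cos^2(\omega t)=\frac12+\frac{\sin2\omega}{4\omega}\le\frac34$. Also $\P[|\sin(\omega t)|\le s]\le8s$, so $\P[\max_{k\le3}|\sin(\omega t_k)|\le s]\le(8s)^3$. Hence the inverse of the denominator has expectation $O(1)$.
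\end{proof}

\subsection{Truncated HMC}

The functions $a$ and $b_k$ are entire in $\lambda$. We integrate the dynamics by truncating their power series.

\begin{algorithm}[H]
\caption{HMC with a truncated power series}\label{alg:hmc}
\Input{$x_0\in\R^d$, integers $K$ and $q$, noise level $\sigma>0$}
\Output{$x_1\in\R^d$}
Draw $t_1,\dots,t_K\sim U[0,1]$ and $v_1,\dots,v_K,z\sim\cN(0,I_d)$\;
Expand \eqref{eq:hmc} as $\sum_{j\ge0}B^ju_j$, where the vectors $u_j$ do not depend on $B$\;
Compute $\tilde x=\sum_{j\le q}B^ju_j$ by Horner's rule and return $x_1=\tilde x+\sigma z$\;
\end{algorithm}

\begin{proposition}[Truncated HMC]\label{prop:upper}
For suitable $K$ and $\sigma$, Algorithm~\ref{alg:hmc} is a sampler with
\[
q=O\left(T+\frac{\log d}{\log(e+\log(d)/T)}\right)
\]
queries.
\end{proposition}
\begin{proof}
Choose $K=\Theta(\ell)$ so that the error in Proposition~\ref{prop:ideal} is at most $\eps/3$. Choose $\sigma^2=\eps/(3d\kappa)$. Adding $\sigma z$ then moves $\pi_B$ by at most $\sigma^2\tr B\le\eps/3$ in total variation distance. The distance between the laws of $\tilde x+\sigma z$ and $x^{(K)}+\sigma z$ is at most $\Exp\|\tilde x-x^{(K)}\|/\sigma$.

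The coefficients of $a$ and $b_k$ are dominated in absolute value by those of $\cosh^K\sqrt\lambda$. The coefficient of $\lambda^j$ is therefore at most $K^{2j}/(2j)!$ in absolute value. For $q\ge2K\sqrt\kappa$, the truncation error on $[0,\kappa]$ is at most
\[
\sum_{j>q}\frac{(K\sqrt\kappa)^{2j}}{(2j)!}\le\left(\frac{eK\sqrt\kappa}{2q}\right)^{2q}=:\eta .
\]
By \eqref{eq:coupling} we have $\Exp\|x_0\|\le3\sqrt d$, so $\Exp\|\tilde x-x^{(K)}\|\le\eta(K+3)\sqrt d$. It thus suffices that $\log(1/\eta)\ge C(T+\log d)$. Let $y=\log(d)/T$ and $q=\lceil C'T(1+y/\log(e+y))\rceil$. For large $C'$ we have $2q/(eK\sqrt\kappa)\ge\sqrt{e+y}$, and so $\log(1/\eta)\ge q\log(e+y)\ge C'(T+\log d)$.
\end{proof}

The noise $\sigma z$ also absorbs small rounding errors. The algorithm can therefore be run at finite precision, and in particular in the quantum model.

\section{A polynomial method for gradient queries}\label{sec:poly}

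In this section we fix any classical or quantum algorithm with $q$ queries, and an integer $r\ge4q+2$. We also fix a decomposition $\R^d=U\oplus U^\perp$ with $d'=\dim U^\perp\ge r$, and a positive definite matrix $B_0$ on $U$. We allow $U=\{0\}$.

For a list $\Lambda=(\lambda_1,\dots,\lambda_{d'})$ of positive numbers, we write $\Exp_\Lambda$ for the expectation in the following experiment. Draw a uniformly random orthonormal basis $o_1,\dots,o_{d'}$ of $U^\perp$, set
\[
B=B_0\oplus\sum_i\lambda_io_io_i^\top,
\]
and run the algorithm on $x_0\sim\pi_B$. We write $\det\Lambda=\prod_i\lambda_i$.

\subsection{From Gaussian vectors to eigenvectors}

Let $g_1,\dots,g_{d'}$ be independent $\cN(0,I_r)$ vectors. For a tuple $J=(j_1,\dots,j_s)$ of indices and a small symmetric $r\times r$ matrix $Z$, define the tensor
\[
G_{\Lambda,J}(Z)=\Exp\Big[\exp\Big(\frac12\sum_i\lambda_ig_i^\top Zg_i\Big)\,g_{j_1}\otimes\dots\otimes g_{j_s}\Big].
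\]
It is easy to compute. With $\chi(\lambda)=\det(I_r-\lambda Z)$ and independent $h_i\sim\cN(0,(I_r-\lambda_iZ)^{-1})$,
\begin{equation}\label{eq:gf}
G_{\Lambda,J}(Z)=\prod_i\chi(\lambda_i)^{-1/2}\cdot\Exp[h_{j_1}\otimes\dots\otimes h_{j_s}].
\end{equation}
We now show that every linear relation between these tensors is inherited by the algorithm.

\begin{proposition}[Transfer]\label{prop:transfer}
Take finitely many lists $\Lambda_\alpha$, tuples $J_\alpha=(j_{\alpha,1},\dots,j_{\alpha,s})$ and reals $c_\alpha$ such that $\sum_\alpha c_\alpha G_{\Lambda_\alpha,J_\alpha}(Z)=0$ for all small $Z$. Let $b_1,\dots,b_s\in\{0,1\}$. Let $\phi$ be a bounded Borel function, with bounded support if $s>0$. Then
\[
\sum_\alpha c_\alpha(\det\Lambda_\alpha)^{-1/2}\,\Exp_{\Lambda_\alpha}\Big[\phi(x_0,x_1)\prod_{l=1}^s\langle x_{b_l},o_{j_{\alpha,l}}\rangle\Big]=0 .
\]
\end{proposition}
\begin{proof}
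We first pass from the $g_i$ to projections of the $o_i$. Let $R=(\sum_ig_ig_i^\top)^{1/2}$ and $v_i=R^{-1}g_i$. By rotation invariance, the $d'\times r$ matrix with rows $v_i^\top$ is uniformly distributed among matrices with orthonormal columns, and it is independent of $R$. So the $v_i$ are distributed as the projections of the $o_i$ onto any fixed $r$-dimensional subspace of $U^\perp$. For $k\ge0$ consider the tensor
\[
A_k=\sum_\alpha c_\alpha\Exp\Big[\Big(\sum_i\lambda_{\alpha,i}\,v_i\otimes v_i\Big)^{\otimes k}\otimes v_{j_{\alpha,1}}\otimes\dots\otimes v_{j_{\alpha,s}}\Big].
\]
If we replace each $v_i$ by $g_i=Rv_i$, we obtain $\Exp[R^{\otimes(2k+s)}]A_k$. This tensor vanishes, as one sees by differentiating the hypothesis $k$ times at $Z=0$. Since $R$ is almost surely positive definite, the operator $\Exp[R^{\otimes(2k+s)}]$ is positive definite. Hence $A_k=0$ for all $k$. Expanding the exponential, we conclude that
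\begin{equation}\label{eq:haar}
\sum_\alpha c_\alpha\Exp_{\Lambda_\alpha}\Big[e^{\tr(NB)}\prod_l\langle y_l,o_{j_{\alpha,l}}\rangle\Big]=0
\end{equation}
for all fixed vectors $y_l$ and complex symmetric matrices $N$ that are supported on a common real subspace of dimension at most $r$. The block $B_0$ only contributes a common factor here.

Now consider a quantum algorithm. Fix $x_0$, the seed and a measurement outcome. This fixes $x_1$. For a fixed $d\times2q$ matrix $X$, consider the signed measure
\[
A\mapsto\sum_\alpha c_\alpha\Exp_{\Lambda_\alpha}\Big[\mathbf 1_{\{BX\in A\}}\,e^{-x_0^\top Bx_0/2}\prod_l\langle x_{b_l},o_{j_{\alpha,l}}\rangle\Big],
\]
where the expectation is over the basis only. Its Fourier transform at a $d\times2q$ matrix $Y$ has the form \eqref{eq:haar}, with $N=\frac{\mathrm i}2(XY^\top+YX^\top)-\frac12x_0x_0^\top$. The vectors $x_0,x_1$ and the columns of $X$ and $Y$ span at most $4q+2\le r$ dimensions, so the measure is zero. By \eqref{eq:expand}, the sum therefore remains zero if we replace the indicator by the probability of the outcome.

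Multiply by $\phi(x_0,x_1)$ and sum over the outcomes. For continuous, compactly supported $\phi$, the resulting identity extends to classical algorithms by the approximation in Section~\ref{sec:model}. It then holds for them for Borel $\phi$ as well. Finally, integrate over the seed and over $x_0$ with respect to Lebesgue measure. This gives the claim, because $e^{-x_0^\top Bx_0/2}$ is the density of $\pi_B$ times $(2\pi)^{d/2}(\det B)^{-1/2}$.
\end{proof}

\subsection{Deleting a double eigenvalue}

\begin{theorem}[Polynomial method]\label{thm:poly}
Let $S$ be a multiset of $d'+2$ positive numbers, and let $\phi$ be bounded and Borel. There is a polynomial $p$ of degree at most $r$ such that
\[
\mu\cdot\Exp_{S\setminus\{\mu,\mu\}}[\phi(x_0,x_1)]=p(\mu)
\]
for every $\mu$ that occurs at least twice in $S$.
\end{theorem}
\begin{proof}
Let $(c_\mu)$ be any weights on these values that annihilate all polynomials of degree at most $r$. By \eqref{eq:gf} we have $G_{S\setminus\{\mu,\mu\},\emptyset}=\chi(\mu)\prod_{\lambda\in S}\chi(\lambda)^{-1/2}$. Since $\chi$ has degree at most $r$, Proposition~\ref{prop:transfer} applies with $s=0$. The factor $\det(S\setminus\{\mu,\mu\})^{-1/2}$ is proportional to $\mu$, so $\sum_\mu c_\mu\,\mu\,\Exp_{S\setminus\{\mu,\mu\}}[\phi]=0$. A function on a finite set that is annihilated by all such weights agrees with a polynomial of degree at most $r$.
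\end{proof}

The factor $\mu$ comes from the density of $x_0$. For an algorithm without input, the same proof shows that the acceptance probability itself is a polynomial in $\mu$.

\section{The cost of mixing}\label{sec:T}

Here we prove that a sampler needs $\Omega(\min\{d,T\})$ queries. Until the last proposition of this section, we fix a sampler and an integer $r$ with
\begin{equation}\label{eq:r}
\max\{4q+2,\sqrt\kappa\}\le r\le d/50 .
\end{equation}
Set $L=r/\sqrt\kappa\ge1$ and $n=5r$. We take $B_0=I$ and write $x'$ for the projection of $x$ onto $U^\perp$.

\subsection{Weights on Chebyshev nodes}

Let $\lambda(\theta)=1+(\kappa-1)\sin^2(\theta/2)$, and let $\lambda_j=\lambda(\pi j/n)$ for $0\le j\le n$. With $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ge e^{-3/\sqrt\kappa}$, the expansion of the Poisson kernel gives
\[
\frac1{\lambda(\theta)}=\frac1{\sqrt\kappa}\sum_{k\in\mathbb Z}\rho^{|k|}e^{\mathrm ik\theta}.
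\]
Using $\sin u\le u$, and comparing a monotone sum with its integral, we get
\begin{equation}\label{eq:nodes}
\lambda_j\le1+j^2,\qquad\sum_{j=0}^n\frac1{\lambda_j}\le1+\frac n{\sqrt\kappa}\le6L .
\end{equation}

\begin{lemma}\label{lem:weights}
There are real weights $w_0=1,w_1,\dots,w_n$ with the following properties:
\begin{enumerate}
\item $\sum_jw_jp(\lambda_j)=0$ for every polynomial $p$ of degree at most $r$,
\item $|w_j|\le C(1+j)^{-8}$,
\item $\sum_jw_j/\lambda_j\ge e^{-15L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma(\theta)=\big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\big)^8$, a power of the Fej\'er kernel. It is an even trigonometric polynomial of degree $4(r-1)$, and its Fourier coefficients are nonnegative and sum to $1$. Set $w_j=(-1)^j\Gamma(\pi j/n)$ for $j\in\{0,n\}$, and twice this value for $0<j<n$. Since $\Gamma(\pi j/n)\le(5/j)^8$ for $j\ge1$, property 2 holds.

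For a smooth function $u$, let $F(\theta)=\Gamma(\theta)u(\lambda(\theta))$. Then
\[
\sum_{j=0}^nw_ju(\lambda_j)=\sum_{-n<j\le n}(-1)^jF(\pi j/n)=2n\sum_{l\text{ odd}}\hat F(ln).
\]
If $u$ is a polynomial of degree at most $r$, then $F$ has degree less than $n$, which gives property 1. If $u(\lambda)=1/\lambda$, then all Fourier coefficients of $F$ are nonnegative. By Jensen's inequality, $\hat F(n)=\kappa^{-1/2}\sum_k\hat\Gamma(k)\rho^{n-k}\ge\kappa^{-1/2}\rho^n$. This gives property 3.
\end{proof}

\subsection{Dependency on the accuracy}\label{sec:accuracy}

\begin{lemma}\label{lem:eps}
We have $L\ge c\log(1/\eps)$.
\end{lemma}
\begin{proof}
Let $S$ consist of two copies of each of $\lambda_0,\dots,\lambda_n$, so that $d'=2n\le d$. Let $\phi(x)=e^{-\|x'\|^2/2}$. If the spectrum on $U^\perp$ is $S\setminus\{\mu,\mu\}$, then
\[
\pi_B(\phi)=A\Big(1+\frac1\mu\Big),\qquad\text{where } A=\prod_j\Big(1+\frac1{\lambda_j}\Big)^{-1}\ge e^{-6L}.
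\]
Apply Theorem~\ref{thm:poly} to $\phi(x_0)\phi(x_1)$. By Lemma~\ref{lem:basic}, the resulting polynomial satisfies
\[
\Big|p(\lambda_j)-A^2\Big(\lambda_j+2+\frac1{\lambda_j}\Big)\Big|\le14\eps\lambda_j\qquad\text{for all }j .
\]
Summing against the weights $w_j$ removes $p$ and the linear terms. By \eqref{eq:nodes} and Lemma~\ref{lem:weights},
\[
e^{-27L}\le A^2\sum_j\frac{w_j}{\lambda_j}\le14\eps\sum_j|w_j|\lambda_j\le C\eps .\qedhere
\]
\end{proof}

\subsection{Dependency on the warmness}

Next we delete many pairs of eigenvalues at random. Because the weights decay quickly, only the first few nodes need a large multiplicity.

\begin{lemma}\label{lem:warmness}
We have $L\ge c\log D$.
\end{lemma}
\begin{proof}
Since $L\ge1$, we may assume that $D$ exceeds a large constant. Suppose that $L\le\log(D)/120$.

Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of the signed measure that puts mass $w_j(1+\lambda_j)$ on $\lambda_j$. By Lemma~\ref{lem:weights}, the two parts have the same total mass, which lies between $2$ and $C$. It follows that $\nu_0$ and $\nu_1$ give the same expectation to $p(\lambda)/(1+\lambda)$ whenever $\deg p\le r$. Their expectations of $1/\lambda$ differ by at least $ce^{-15L}\ge cD^{-1/8}$.

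Set $j_*=\lfloor D^{1/4}\rfloor$ and $m=\lfloor D^{3/4}/8\rfloor$. Let $\nu_b'$ be $\nu_b$ conditioned on the nodes with $j\le j_*$. Since $\nu_b(\lambda_j)\le C(1+j)^{-6}$, the total variation distance between $\nu_b$ and $\nu_b'$ is $O(D^{-5/4})$.

Let $S$ consist of two copies of each node, and $2m$ further copies of each node with $j\le j_*$. For $b\in\{0,1\}$ we define an ensemble as follows. Draw $\mu_1,\dots,\mu_m$ independently from $\nu_b'$, delete two copies of each from $S$, and use the remainder as the spectrum on $U^\perp$. This fits, because $d'\le2(n+1)+2mj_*\le d$. The restriction $B'$ of $B$ to $U^\perp$ satisfies
\[
\tr(B'^{-1})\le12L+2mj_*\le D .
\]
We draw $x_0$ from the distribution proportional to $e^{-\|x'\|^2/2}\pi_B$. Its density with respect to $\pi_B$ is at most $\det(I+B'^{-1})^{1/2}\le e^{D/2}\le M$.

\emph{The sampler separates the ensembles.} For $x\sim\pi_B$ with $B$ drawn from ensemble $b$, the variable $\|x'\|^2$ has mean $\sum_{\lambda\in S}1/\lambda-2m\,\nu_b'(1/\lambda)$ and variance at most $2D+m$. The two means differ by $\Omega(D^{5/8})$. Let $\cE$ be the event that $\|x_1'\|^2$ exceeds their midpoint. By Chebyshev's inequality, the probabilities of $\cE$ in the two ensembles differ by at least $1-2\eps-O(D^{-1/4})$.

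\emph{No $q$-query algorithm separates them.} Fix all deleted values except $\mu_i$, among the nodes with $j\le j_*$. The remaining multiset still contains every node at least twice. Let $P(\mu_i)$ be the probability of $\cE$. The normalizing constant of the law of $x_0$ is proportional to $1+1/\mu_i$. Theorem~\ref{thm:poly}, applied to $e^{-\|x_0'\|^2/2}\mathbf 1_\cE$, therefore shows that $(1+\mu_i)P(\mu_i)$ is a polynomial of degree at most $r$ on the nodes. Hence $\nu_0(P)=\nu_1(P)$, and $|\nu_0'(P)-\nu_1'(P)|=O(D^{-5/4})$. Changing the laws of $\mu_1,\dots,\mu_m$ one at a time, the two probabilities of $\cE$ differ by $O(mD^{-5/4})=O(D^{-1/2})$. This is a contradiction.
\end{proof}

\begin{proposition}[Cost of mixing]\label{prop:T}
Every sampler has $q=\Omega(\min\{d,T\})$.
\end{proposition}
\begin{proof}
Since $q\ge1$, we may assume that $d\ge200$. We may also replace $\kappa$ by $\min\{\kappa,(d/100)^2\}$, which changes $\min\{d,T\}$ by at most a constant factor. Let $r=\max\{4q+2,\lceil\sqrt\kappa\rceil\}$. If $r>d/50$, then $r=4q+2$ and $q=\Omega(d)$. Otherwise \eqref{eq:r} holds, and Lemmas~\ref{lem:eps} and~\ref{lem:warmness} give $r\ge cT$. For small $\eps_0$ this exceeds $\lceil\sqrt\kappa\rceil$, so again $r=4q+2$.
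\end{proof}

\section{The cost of dimension}\label{sec:dim}

It remains to prove the second term of the lower bound, which matters when $T$ is small compared with $\log d$.

\begin{proposition}[Cost of dimension]\label{prop:dim}
There is a constant $c_0>0$ such that, for every sampler and every integer $r\ge\max\{4q+2,T\}$,
\[
r\log(er/T)\ge c_0\log d .
\]
\end{proposition}

Throughout the proof we assume the opposite inequality. We write $H$ for a quantity of the form $(er/T)^{O(r)}$, which may change from line to line. Taking $c_0$ small ensures that $d$ is large and that each occurrence of $H$ is at most $d^{0.01}$. Note that $r$, $\kappa$ and $e^\ell=D/\eps$ are all at most $H$.

\subsection{An ensemble with outliers}

Set $\bar\kappa=10^6r^2/\ell^2=10^6(r/T)^2\kappa$ and $k=\lceil\ell/20\rceil$. Let $\cP\subset[1/H,\bar\kappa]$ be the set of all the points
\[
\mu_i=1+\frac{i(\kappa-1)}r\ \ (0\le i\le r),\qquad
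\xi_j=1+\frac jk\ \ (0\le j<k),\qquad
\frac{j\bar\kappa}{4(r+1)^2}\ \ (1\le j\le4(r+1)^2).
\]
We call a point of $\cP$ an \emph{outlier} if it lies outside $[1,\kappa]$. Let $L_0,\dots,L_r$ be the Lagrange polynomials for $\mu_0,\dots,\mu_r$. For $\lambda\in[0,\bar\kappa]$ they satisfy
\begin{equation}\label{eq:lagrange}
\sum_i|L_i(\lambda)|\le\Big(\frac{r\bar\kappa}{\kappa-1}\Big)^r\frac{2^r}{r!}\le H,\qquad\sum_iL_i(\lambda)\mu_i=\lambda .
\end{equation}

Let $m=2\lceil d^{0.9}\rceil$ and $N=\lfloor d/(10r)\rfloor$. We give $B$ a uniformly random eigenbasis of $\R^d$ and the following eigenvalues.
\begin{enumerate}
\item Each $\lambda\in\cP$ is assigned to $m$ basis vectors. We call their span the \emph{witness space} of $\lambda$, and write $\Pi_\lambda$ for the projection onto it.
\item For $1\le i\le r$, the value $\mu_i$ is assigned to $2N_i$ further basis vectors. The $N_i$ are independent and uniform on $\{N+1,\dots,2N\}$.
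\item The remaining basis vectors, of which there are at least $d/2$, have eigenvalue $\mu_0=1$.
\end{enumerate}
We run the sampler on $x_0\sim\pi_B$, and write $\P$ and $\Exp$ for this experiment. The matrix $B$ violates the promise. We write $\P'$ for the experiment in which the witness spaces of the outliers have eigenvalue $1$ instead, so that the promise holds.

The random multiplicities hide small changes to the spectrum: decreasing one $N_i$ by one changes the law of the experiment by at most $1/N$ in total variation distance.

For $\lambda\in\cP$, let $a_\lambda$ be the cosine of the angle between $\Pi_\lambda x_0$ and $\Pi_\lambda x_1$, with $a_\lambda=0$ if either vector vanishes. With $X=(x_0,x_1)\in\R^{d\times2}$, define
\[
\gamma^0_\lambda=\frac\lambda m\|\Pi_\lambda x_0\|^2,\qquad
\gamma_\lambda=\frac\lambda m\|\Pi_\lambda x_1\|^2,\qquad
\Delta_\lambda=\frac\lambda{m^2}\det(X^\top\Pi_\lambda X).
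\]
These quantities are related by
\begin{equation}\label{eq:relation}
\lambda\Delta_\lambda=\gamma^0_\lambda\,\gamma_\lambda\,(1-a_\lambda^2).
\end{equation}
Let $\cE$ be the event that $\|x_0\|^2,\|x_1\|^2\le d^{1.01}$. On $\cE$, both $\gamma_\lambda$ and $\Delta_\lambda$ are at most $Hd^{0.22}$.

\subsection{Spectral profiles are polynomials}

The next two lemmas hold for any algorithm with $q$ queries. The first shows that $\gamma$ and $\Delta$ are close to polynomials in a single run, and not only on average.

\begin{lemma}\label{lem:profile}
For $\psi\in\{\gamma,\Delta\}$ and $\lambda_*\in\cP$,
\[
\Exp\Big[\mathbf 1_\cE\Big(\psi_{\lambda_*}-\sum_iL_i(\lambda_*)\psi_{\mu_i}\Big)^2\Big]\le d^{-0.4}.
\]
\end{lemma}
\begin{proof}
Write the difference as $\sum_{\lambda\in\cP}w_\lambda\psi_\lambda$. The weights $w_\lambda$ annihilate polynomials of degree at most $r$, and $\sum_\lambda|w_\lambda|\le H$. Let $t=1$ and $Y=x_1$ if $\psi=\gamma$, and let $t=2$ and $Y=X$ if $\psi=\Delta$. In both cases $\psi_\lambda=\lambda m^{-t}\det(Y^\top\Pi_\lambda Y)$.

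In each witness space select two disjoint $t$-tuples of basis vectors, and collect them in $d\times t$ matrices $O_\lambda$ and $O'_\lambda$. Set
\[
\sigma_\lambda=\det(Y^\top O_\lambda)^2/t!,\qquad\sigma'_\lambda=\det(Y^\top O'_\lambda)^2/t! .
\]
Condition on $B$, $x_0$, $x_1$ and the witness spaces. The bases of these spaces are then still independent and uniform. We claim that the conditional expectation of $\lambda\lambda'\sigma_\lambda\sigma'_{\lambda'}$ equals
\begin{equation}\label{eq:avg}
(1+O(1/m))\,\psi_\lambda\psi_{\lambda'} .
\end{equation}
By rotation invariance and homogeneity, the conditional means of $\sigma_\lambda$ and $\sigma_\lambda\sigma'_\lambda$ are constant multiples of $\det(Y^\top\Pi_\lambda Y)$ and of its square, respectively. To find the constants, let $\Pi_\lambda Y$ be a standard Gaussian $m\times t$ matrix. Then $\sigma_\lambda$ and $\sigma'_\lambda$ are independent with mean $1$, while the determinant is a product of independent chi-squared variables with $m,\dots,m-t+1$ degrees of freedom. The constants are thus $(1+O(1/m))m^{-t}$ and $(1+O(1/m))m^{-2t}$, which proves the claim.

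Now fix $N_1,\dots,N_r$, and let $S$ be the spectrum of $B$ with four extra copies of $1$. For $0\le i,i'\le r$, let $\Lambda_{i,i'}$ be obtained from $S$ by deleting two copies of $\mu_i$ and two copies of $\mu_{i'}$, all outside the witness spaces. We apply Proposition~\ref{prop:transfer} to the products $\sigma_\lambda\sigma'_{\lambda'}$, expanded into signed sums of products of $s=4t$ inner products. By \eqref{eq:gf}, the tensor that corresponds to $\Lambda_{i,i'}$ and $\sigma_\lambda\sigma'_{\lambda'}$ is
\[
\chi(\mu_i)\chi(\mu_{i'})\prod_{\nu\in S}\chi(\nu)^{-1/2}\cdot Q(\lambda)\otimes Q(\lambda'),
\]
where the entries of $Q(\lambda)$ are signed $t\times t$ minors of $\Sigma=(I_r-\lambda Z)^{-1}$, or zero. For $t=1$ this is clear. For $t=2$ it follows from the identity
\[
\Exp[(h_ah'_b-h'_ah_b)(h_ch'_e-h'_ch_e)]=2(\Sigma_{ac}\Sigma_{be}-\Sigma_{ae}\Sigma_{bc})
\]
for independent $h,h'\sim\cN(0,\Sigma)$.

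Summing these tensors against $L_i(\lambda)L_{i'}(\lambda')$ turns $\chi(\mu_i)\chi(\mu_{i'})$ into $\chi(\lambda)\chi(\lambda')$. By Jacobi's identity, the nonzero entries of $\chi(\lambda)Q(\lambda)$ are signed complementary minors of $I_r-\lambda Z$. They are polynomials in $\lambda$ of degree at most $r$, so a further sum against $w_\lambda w_{\lambda'}$ gives zero. Proposition~\ref{prop:transfer} now yields
\[
\sum_{\lambda,\lambda'}w_\lambda w_{\lambda'}\sum_{i,i'}L_i(\lambda)L_{i'}(\lambda')\,\mu_i\mu_{i'}\,\Exp_{\Lambda_{i,i'}}[\mathbf 1_\cE\,\sigma_\lambda\sigma'_{\lambda'}]=0 .
\]
Use \eqref{eq:avg} to replace $\sigma_\lambda\sigma'_{\lambda'}$ by $\psi_\lambda\psi_{\lambda'}/(\lambda\lambda')$, and average over $N_1,\dots,N_r$. The experiment with spectrum $\Lambda_{i,i'}$ is then within distance $2/N$ of $\P$, so we can replace it by $\P$. The two replacements cause a total error of at most $Hd^{0.44}(1/m+1/N)\le d^{-0.4}$. By \eqref{eq:lagrange}, what remains is $\Exp[\mathbf 1_\cE(\sum_\lambda w_\lambda\psi_\lambda)^2]$.
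\end{proof}

The second lemma shows that the algorithm does not notice the outliers.

\begin{lemma}\label{lem:invisible}
Let $\mathcal A$ be an event that depends only on $x_0$, $x_1$ and the witness spaces of the points in $\cP\cap[1,\kappa]$. Then $|\P[\mathcal A]-\P'[\mathcal A]|\le d^{-0.09}$.
\end{lemma}
\begin{proof}
Condition on those witness spaces, and let their sum be the fixed space $U$ of Section~\ref{sec:poly}. We pass from $\P$ to $\P'$ in at most $|\cP|m$ steps. Each step replaces two copies of an outlier $\lambda$ by two copies of $1$.

For one such step, let $S$ be the current spectrum on $U^\perp$ with two extra copies of $1$. Let $P(\mu)$ be the probability of $\mathcal A$ for the spectrum $S\setminus\{\mu,\mu\}$, averaged over $N_1,\dots,N_r$. The step changes the probability from $P(\mu_0)$ to $P(\lambda)$. Theorem~\ref{thm:poly} gives
\[
\lambda P(\lambda)=\sum_iL_i(\lambda)\,\mu_iP(\mu_i).
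\]
Since $|P(\mu_i)-P(\mu_0)|\le1/N$, it follows from \eqref{eq:lagrange} that $|P(\lambda)-P(\mu_0)|\le H/N$. The total change is at most $Hd^{-0.1}\le d^{-0.09}$.
\end{proof}

\subsection{A sampler forgets its input}

\begin{lemma}\label{lem:forget}
We have $\P'\big[\max_{j<k}a_{\xi_j}^2\le e^{-\ell/4}\big]\ge0.9$.
\end{lemma}
\begin{proof}
Condition on $B$, which satisfies the promise, and on the witness spaces. We distinguish two cases.

First suppose that $D\le1/\eps$, so that $e^{-\ell/4}\ge\sqrt\eps$ and $k=O(\log(1/\eps))$. Draw independent uniform unit vectors $u,u'$ in the witness space of $\xi_j$, and let $\phi(x)=\sign\langle x,u\rangle\sign\langle x,u'\rangle$. By the arcsine formula for the signs of Gaussians,
\[
\Exp_{u,u'}[\phi(x_0)\phi(x_1)]=\Big(\frac2\pi\arcsin a_{\xi_j}\Big)^2\ge\frac4{\pi^2}a_{\xi_j}^2,
\qquad
\pi_B(\phi)^2=\Big(\frac2\pi\arcsin\langle u,u'\rangle\Big)^2\le\langle u,u'\rangle^2 .
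\]
Lemma~\ref{lem:basic} then shows that $a_{\xi_j}^2$ has mean $O(\eps+1/m)=O(\eps)$. By Markov's inequality and a union bound, the failure probability is $O(k\sqrt\eps)\le0.1$.

Now suppose that $D>1/\eps$, so that $e^{-\ell/8}\ge D^{-1/4}$ and $k=O(\log D)$. For each $j<k$ draw an independent uniform unit vector $u_j$ in the witness space of $\xi_j$. Let $c_j(x)$ be $\sqrt m$ times the cosine of the angle between $\Pi_{\xi_j}x$ and $u_j$. Draw $x_0$ from $\pi_B$ conditioned on $c_j(x_0)\ge D^{0.4}$ for all $j$. Since $D\le d^{0.01}$, the standard estimate for spherical caps shows that this condition has probability $e^{-O(kD^{0.8})}\ge2^{-D}$. The start is therefore $M$-warm. Under $\pi_B$ each $c_j^2$ has mean $1$, so $\max_j|c_j(x_1)|\ge D^{0.15}$ has probability at most $\eps+kD^{-0.3}$.

The condition has the same probability whether we fix the $u_j$ or fix $x_0$. We may thus equally well draw $x_0\sim\pi_B$, run the sampler, and then draw each $u_j$ uniformly from its cap around $\Pi_{\xi_j}x_0$. In this description, $c_j(x_1)$ is $a_{\xi_j}c_j(x_0)$ plus a term that is symmetric given $x_0$, $x_1$ and $c_j(x_0)$. If $|a_{\xi_j}|\ge D^{-1/4}$, then $|c_j(x_1)|\ge D^{0.15}$ with conditional probability at least $1/2$. The failure probability is therefore at most $2(\eps+kD^{-0.3})\le0.1$.
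\end{proof}

\subsection{Query complexity of Gaussian sampling}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Let $\zeta=d^{-0.1}$. Let $\mathcal A$ be the event that $\cE$ holds, that $|\gamma_{\mu_i}-1|\le\zeta$ for all $i$, and that $a_{\xi_j}^2\le e^{-\ell/4}$ for all $j$. For $x\sim\pi_B$, the variable $\lambda\|\Pi_\lambda x\|^2/m$ has mean $1$ and variance $2/m$. Under $\P'$ the sampler is correct, so Chebyshev's inequality and Lemma~\ref{lem:forget} give $\P'[\mathcal A]\ge0.8$. By Lemma~\ref{lem:invisible}, $\P[\mathcal A]\ge0.7$.

Now apply Lemma~\ref{lem:profile}, Chebyshev's inequality and a union bound over $\cP$. They show that under $\P$ there is an outcome in $\mathcal A$ for which, for all $\lambda\in\cP$,
\[
|\gamma^0_\lambda-1|\le\zeta,\qquad
\Big|\gamma_\lambda-\sum_iL_i(\lambda)\gamma_{\mu_i}\Big|\le\zeta,\qquad
\Big|\Delta_\lambda-\sum_iL_i(\lambda)\Delta_{\mu_i}\Big|\le\zeta .
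\]
Fix this outcome. By \eqref{eq:lagrange} we have $|\gamma_\lambda-1|\le H\zeta$ on all of $\cP$, including the outliers. Define the polynomial
\[
p(\lambda)=1-\lambda\sum_iL_i(\lambda)\Delta_{\mu_i}.
\]
It has degree at most $r+1$ and satisfies $p(0)=1$. By \eqref{eq:relation},
\[
|p(\lambda)-a_\lambda^2|\le H\zeta\le e^{-\ell}\qquad\text{for all }\lambda\in\cP .
\]
In particular, $|p|\le2$ on $\cP$, and $|p(\xi_j)|\le2e^{-\ell/4}$ for all $j$.

Every point of $[0,\bar\kappa]$ lies within $\bar\kappa/(4(r+1)^2)$ of $\cP$. The bound \eqref{eq:markov} on the first derivative thus gives $\max|p|\le2+\frac12\max|p|$ on $[0,\bar\kappa]$. So $|p|\le4$ on this interval.

Finally, interpolate $p$ at $\xi_0,\dots,\xi_{k-1}\in[1,2]$ and evaluate at $0$. The absolute values of these Lagrange polynomials at $0$ sum to at most $(4k)^{k-1}/(k-1)!\le11^k$. The remainder formula for interpolation and \eqref{eq:markov} give
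\begin{align*}
1=p(0)&\le2\cdot11^ke^{-\ell/4}+\frac{2^k}{k!}\max_{[0,2]}|p^{(k)}|\\
&\le22e^{-\ell/8}+4\left(\frac{4e^2(r+1)^2}{\bar\kappa k^2}\right)^k\le22e^{-\ell/8}+\frac15,
\end{align*}
where we used $\bar\kappa k^2\ge2500r^2$. Since $\ell\ge\log(1/\eps_0)$, this is a contradiction for small $\eps_0$.
\end{proof}

We can now put the bounds together.

\begin{theorem}[Query complexity of Gaussian sampling]\label{thm:main}
There is a constant $\eps_0>0$ such that the following holds for all $d\ge1$, $\kappa\ge2$, $M\in[2,\infty]$ and $0<\eps\le\eps_0$. With $T$ as in \eqref{eq:params}, the least number of queries of a classical sampler and the least number of queries of a quantum sampler are both
\[
\Theta\left(\min\left\{d,\ T+\frac{\log d}{\log(e+\log(d)/T)}\right\}\right),
\]
with absolute implied constants.
\end{theorem}
\begin{proof}
For the upper bound, either learn $B$ with $d$ queries or use Proposition~\ref{prop:upper}.

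For the lower bound, Proposition~\ref{prop:T} gives $q=\Omega(\min\{d,T\})$. This suffices if $T\ge\log d$. Otherwise $T\le d$, so $q=\Omega(T)$ and $r=\max\{4q+2,\lceil T\rceil\}=O(q)$. If $r\ge\log d$ we are done. If not, then $\log(er/T)\le2\log(e+\log(d)/T)$, and Proposition~\ref{prop:dim} gives
\[
r\ge\frac{c_0\log d}{2\log(e+\log(d)/T)} .\qedhere
\]
\end{proof}

\section{Conclusions and open questions}

We determined the worst-case number of gradient queries for Gaussian sampling, jointly in the dimension, the condition number, the warmness and the accuracy. HMC with long and random integration times attains this number, unless reading the whole matrix is cheaper, and quantum algorithms do no better. The factor $d^{1/4}$ in \cite{AGS24} is therefore a cost of the leapfrog integrator. A better integrator can reduce it to an additive term of at most logarithmic size, but no algorithm can remove it.

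Our warm start is a classical point. A quantum algorithm could instead receive a coherent superposition over a warm distribution. The argument in Section~\ref{sec:dim} compares the output with the input, so it does not apply in that setting, and we do not know whether the dimension term survives.

Our lower bounds hold for general smooth and strongly logconcave distributions, but the upper bound uses that the gradient is linear. Classically, the general problem is strictly harder than the Gaussian one \cite{ZS26b}. It would be interesting to know whether the same is true for quantum algorithms.

\end{document}
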